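# Duality mappings that are weakly sequentially continuous at zero: a renorming theorem for separable superreflexive Banach spaces and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei and Shi studied their splitting-midpoint method in uniformly convex, $q$-uniformly smooth Banach spaces whose duality mapping is weakly sequentially continuous at zero. We ask which spaces have an equivalent norm of this kind. Among separable spaces, they are exactly the superreflexive ones. More precisely, suppose that a separable space has an equivalent $p$-uniformly convex norm and an equivalent $q$-uniformly smooth norm. Then it has a single equivalent norm which keeps both power types up to logarithmic factors and whose duality mapping is weakly sequentially continuous at zero. This norm satisfies the uniform Opial condition. Separability cannot be omitted: we construct, in ZFC, a superreflexive counterexample of density $\aleph_1$. We also determine, apart from the endpoints, the power types of the norms under which a given basis of a superreflexive space is monotone.

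**MSC:** 46B03; 46B20; 46B26; 47H09

**Keywords:** duality mapping; Opial's condition; $q$-uniformly smooth space; uniformly convex space; renorming; monotone basis

## 1 Introduction and preliminaries

Throughout, $E$ and $Z$ are real Banach spaces, $\rightharpoonup$ stands for weak convergence, and $s'=s/(s-1)$. The letters $c,C$ denote positive constants which may change from line to line. The moduli of convexity and smoothness of $E$ are
$$\delta_E(\varepsilon)=\inf\Big\{1-\Big\|\frac{x+y}2\Big\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge\varepsilon\Big\},$$
$$\rho_E(t)=\sup\Big\{\frac{\|x+y\|+\|x-y\|}2-1:\ \|x\|=1,\ \|y\|\le t\Big\}.$$
Let $1<q\le2\le p<\infty$. The norm is *$p$-uniformly convex* if $\delta_E(\varepsilon)\ge c\varepsilon^p$, and *$q$-uniformly smooth* if $\rho_E(t)\le Ct^q$. By the theorems of Enflo [1] and Pisier [2], superreflexivity is equivalent to the existence of an equivalent uniformly convex norm, and it implies the existence of equivalent norms of each of these two kinds for some $p$ and $q$.

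If $E$ is smooth, $J_qx$ is the functional with $\langle x,J_qx\rangle=\|x\|^q$ and $\|J_qx\|=\|x\|^{q-1}$. The normalized duality mapping $J=J_2$ is *weakly sequentially continuous at zero* if $x_n\rightharpoonup0$ implies $Jx_n\to0$ weak\*. A norm satisfies the *non-strict Opial condition* if
$$\liminf_{n\to\infty}\big(\|x_n+x\|-\|x_n\|\big)\ge0\qquad\text{whenever }x_n\rightharpoonup0\text{ and }x\in E.\tag{O}$$

Suppose that $Z$ has a finite-dimensional decomposition (FDD). For an interval $I\subset\mathbb N$, possibly empty or infinite, let $P_I$ be the associated projection. The FDD is said to

1. be *monotone* if $\|P_I\|\le1$ for all initial intervals, and *bimonotone* if this holds for all intervals;
2. have a *lower $p$-estimate* if $\sum_j\|P_{I_j}z\|^p\le C\|z\|^p$ for all $z$ and all finite families of disjoint intervals $I_j$;
3. have an *upper $q$-estimate* if $\|\sum_jz_j\|^q\le C\sum_j\|z_j\|^q$ for all such families and all $z_j\in P_{I_j}Z$.

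Many convergence theorems for accretive operators assume that $J$ is weakly sequentially continuous everywhere. In 2015, Wei and Shi [3, Theorem 10] worked instead under the following hypothesis, and listed this weakening among their contributions:
$$\begin{gathered}E\text{ is uniformly convex and }q\text{-uniformly smooth,}\\ \text{and }J\text{ is weakly sequentially continuous at zero.}\end{gathered}\tag{W$_q$}$$
How much is gained by this weakening? The usual norm of $L^s[0,1]$, $s\ne2$, still fails the hypothesis [4]. We ask whether it restricts the space or only the choice of norm.

For uniformly smooth norms, continuity at zero is equivalent to (O); see Gossez and Lami Dozo [5] and Sims [6]. In 1982, van Dulst [7] proved that every separable Banach space has an equivalent norm satisfying Opial's condition. The underlying device is the norm
$$\sup_{k\ge0}\|P_{(k,\infty)}x\|,\tag{1}$$
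taken in a superspace with a basis, and it does not preserve uniform convexity or smoothness. Prus [8] introduced the uniform Opial condition and considered renormings satisfying it. Norms that are at once uniformly convex, uniformly smooth and Opial also occur in the concentration analysis of Solimini and Tintarev [9], whose principal examples are Besov and Triebel–Lizorkin spaces with Littlewood–Paley norms.

In another direction, Guirao and Hájek [10] showed that a basis of a superreflexive space can be made monotone by a uniformly convex norm, or by a uniformly smooth one. Recently Fang, Hu, Bao and Liu [11] gave a martingale proof that a power type of convexity and a power type of smoothness can be realized by one norm. Neither statement involves (O).

For $t>0$, put
$$\ell(t)=\log(e+1/t),\qquad\omega_p(t)=\frac{t^p}{\ell(t)^{p+3}},\qquad\psi_q(t)=t^q\ell(t)^{4q-3},$$
and let $\omega_p(0)=\psi_q(0)=0$. We shall construct norms whose moduli satisfy
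$$\delta(\varepsilon)\ge c\,\omega_p(\varepsilon)\quad(0<\varepsilon\le2),\qquad\rho(t)\le C\psi_q(t)\quad(t>0).\tag{2}$$
Such a norm is $s$-uniformly convex for every $s>p$ and $r$-uniformly smooth for every $r\in(1,q)$.

The results of the paper are the following.

- (i) A separable space with an equivalent $p$-uniformly convex norm and an equivalent $q$-uniformly smooth norm has an equivalent norm satisfying (2) whose duality mapping is weakly sequentially continuous at zero (Theorem 10). No basis or approximation property is assumed. To our knowledge, even the qualitative statement is new.
- (ii) This fails for a superreflexive space of density $\aleph_1$, on which no equivalent norm satisfies (O) (Theorem 11).
- (iii) A separable space can be renormed to satisfy $(\mathrm W_q)$ for some $q$ if and only if it is superreflexive (Theorem 12). The norm in (i) satisfies the uniform Opial condition with an explicit modulus (Theorem 13).
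- (iv) The theorem of [10] holds with a single bimonotone norm, and with power types that are optimal apart from the endpoints (Theorem 14).

We do not know whether the logarithms in (2) can be removed.

The main step replaces (1) by an iteration in which the part of a vector removed by a projection earns a uniformly convex reward. After $n$ rounds, the failure of contractivity is of order $2^{-n}$, while the constant of convexity has decreased only by a power of $n$. Smoothness is obtained at the same time by taking suprema over martingales, an idea that goes back to Pisier [2]; compare [11].

The following known results will be used.

**Lemma 1** (see [12–14]) *For $F:E\to\mathbb R$, write $\Delta_hF(x)=\frac12\big(F(x+h)+F(x-h)\big)-F(x)$.*

*(a) $E$ is $p$-uniformly convex if and only if $\Delta_h\|\cdot\|^p(x)\ge\kappa\|h\|^p$ for some $\kappa>0$ and all $x,h$.*

*(b) $E$ is $q$-uniformly smooth if and only if $\Delta_h\|\cdot\|^q(x)\le C\|h\|^q$ for all $x,h$. In that case there is $K$ such that*
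$$\|x+h\|^q\le\|x\|^q+q\langle h,J_qx\rangle+K\|h\|^q.$$

*(c) $\rho_E(t)=\sup_{0\le\varepsilon\le2}\big(t\varepsilon/2-\delta_{E^*}(\varepsilon)\big)$. The space $E$ is $q$-uniformly smooth if and only if $E^*$ is $q'$-uniformly convex, and $E$ is then reflexive.*

*(d) If $E$ is $q$-uniformly smooth and $q\le s<\infty$, then $\ell_s(E)$ is $q$-uniformly smooth.*

**Lemma 2** (see [5, 6]) *If $E$ is smooth and $J$ is weakly sequentially continuous at zero, then (O) holds. The converse is true if $E$ is uniformly smooth.*

Indeed, the first assertion follows from $\|x_n+x\|^2\ge\|x_n\|^2+2\langle x,Jx_n\rangle$. The second follows from the expansion $\|x_n+tx\|^2=\|x_n\|^2+2t\langle x,Jx_n\rangle+o(t)$, which is uniform in $n$.

For a finite set $a$ of ordinals, let $a(1)<a(2)<\cdots$ be its elements.

**Lemma 3** (Todorcevic [15]; see also [16, Chapter 5]) *There is a map $\chi:[\omega_1]^2\to\mathbb N$ with the following property. For all $n,k\in\mathbb N$, every uncountable family of pairwise disjoint $n$-element subsets of $\omega_1$ contains distinct $a,b$ with $\chi\{a(i),b(i)\}=k$ for $i=1,\dots,n$.*

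**Lemma 4** (see [17, Chapter 9]) *(a) If $S_\alpha$, $\alpha<\omega_1$, are finite sets, there are an uncountable $A\subset\omega_1$ and a finite set $R$ with $S_\alpha\cap S_\beta=R$ for all distinct $\alpha,\beta\in A$.*

*(b) A graph on $\omega_1$ contains an uncountable independent set or an infinite complete subgraph.*

## 2 Renorming theorems

Since
$$\ell(t/a)\le(1+\log a)\,\ell(t)\qquad(a\ge1),\tag{3}$$
for each $A$ there is $C$ such that $\psi_q(u)\le C\psi_q(t)$ and $\omega_p(u)\le C\omega_p(t)$ whenever $u\le At$. We use this without comment. For $s>1$, put
$$g_s(t)=\int_0^t\min(u^{s-1},1)\,du.$$
This function is convex, increasing and $1$-Lipschitz, and it equals $t^s/s$ on $[0,1]$. Moreover,
$$g_s(t)\ge t-1,\qquad\tfrac1s\min(t^s,t)\le g_s(t)\le\min(t^s,t).$$

Let $\mathcal S$ be a semigroup of bounded linear operators on $Z$ containing the identity. We say that $\mathcal S$ has *finite $p$-variation* if
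$$\sum_{j=1}^m\|y_j-y_{j-1}\|^p\le C\|y_0\|^p\qquad\text{whenever }y_j=T_jy_{j-1},\ T_j\in\mathcal S,$$
with $C$ independent of all choices. Such a semigroup is uniformly bounded.

Let $\sigma_1,\sigma_2,\dots$ be independent symmetric random signs. A *chain* $\Pi$ is a finite sequence $(T_j,d_j)_{j=1}^m$, where $T_j\in\mathcal S$ and $d_j\in Z$ are functions of $\sigma_1,\dots,\sigma_{j-1}$. Its path from $y$ is given by
$$y_0=y,\qquad y_j=T_jy_{j-1}+\sigma_jd_j.$$
We put
$$\Pi y=y_m,\qquad\operatorname{cost}\Pi=\mathbb E\sum_{j=1}^m\psi_q(\|d_j\|).$$
For each outcome of the signs, $y\mapsto\Pi y$ is affine. A chain is *noiseless* if all $d_j$ vanish.

A chain can be followed by another chain depending on its outcome. After padding the continuations to a common length with steps $(\mathrm{Id},0)$, we again get a chain. Its cost is the cost of the first chain plus the expected cost of the continuation.

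**Lemma 5** *Let the norm of $Z$ be $s$-uniformly convex, and put $\phi(y)=g_s(\|y\|)$. Let $\mathcal R$ be the class of all chains or the class of noiseless chains. Let $V,D:Z\to[0,\infty)$ be bounded on bounded sets, with $V$ convex and $D=0$ on the closed unit ball. Suppose that for some $\lambda\ge0$, all $y\in Z$ and all $\Pi\in\mathcal R$,*
$$\mathbb E\big[V(\Pi y)+\phi(y-\Pi y)\big]\le V(y)+D(y)+\lambda\operatorname{cost}\Pi,\tag{4}$$
$$\mathbb ED(\Pi y)\le D(y)+\lambda\operatorname{cost}\Pi.\tag{5}$$
*Then there is a convex function $H$ on $Z$, bounded on bounded sets, such that*
$$\mathbb EH(\Pi y)\le H(y)+C\operatorname{cost}\Pi\qquad(y\in Z,\ \Pi\in\mathcal R),\tag{6}$$
$$\Delta_hH(y)\ge c\,\omega_s(\|h\|)\qquad(\|y\|,\|h\|\le1/4).\tag{7}$$

*Proof* Put $b_i=1/(8(i+1)^2)$ for $i\ge0$, so that $\sum b_i<1/4$. Choose $\eta_0\in(0,1]$ so small that the numbers $\eta_i=2^{-i}\eta_0$ satisfy
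$$\sum_{i\ge0}s\,\eta_i\,b_i^{-s}\le\tfrac12.\tag{8}$$
Let $\lambda_n=(6n+4)\lambda$ and $F_0=\eta_0\phi+4V$. Define recursively
$$\begin{aligned}H_n(y)&=\sup_{\Pi\in\mathcal R}\big\{\mathbb EF_n(\Pi y)-\lambda_n\operatorname{cost}\Pi\big\},\\ G_n(y)&=\sup_{\Pi\in\mathcal R}\big\{\mathbb E[F_n(\Pi y)+\phi(y-\Pi y)]-\lambda_n\operatorname{cost}\Pi\big\},\\ F_{n+1}&=G_n+3V.\end{aligned}$$
All these functions are convex and nonnegative.

Step 1. They are finite, and for all $n$, $y$ and $\Pi\in\mathcal R$,
$$\mathbb E\big[F_n(\Pi y)+3\phi(y-\Pi y)\big]\le F_n(y)+\eta_n+6D(y)+\lambda_n\operatorname{cost}\Pi.\tag{9}$$

For $n=0$, we have
$$\eta_0\phi(\Pi y)\le\eta_0\phi(y)+\eta_0\|y-\Pi y\|\le\eta_0\phi(y)+\eta_0+\phi(y-\Pi y).$$
Taking expectations and adding four times (4) gives (9).

Assume (9) for some $n$. Then
$$F_n\le H_n\le G_n\le F_n+\eta_n+6D.\tag{10}$$
Call $\Pi$ *admissible for $(n,y)$* if its value in the definition of $G_n(y)$ is at least $F_n(y)$. The trivial chain is admissible, so the supremum may be restricted to admissible chains. By (9), an admissible chain satisfies
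$$\mathbb E\phi(y-\Pi y)\le\eta_{n+1}+3D(y).\tag{11}$$
Consequently,
$$H_n\le G_n\le H_n+\eta_{n+1}+3D.\tag{12}$$
Following $\Pi$ by almost optimal chains in the definition of $H_n(\Pi y)$ gives
$$\mathbb EH_n(\Pi y)\le H_n(y)+\lambda_n\operatorname{cost}\Pi.\tag{13}$$
From (12), (13) and (5) we obtain
$$\mathbb EG_n(\Pi y)\le G_n(y)+\eta_{n+1}+3D(y)+(\lambda_n+3\lambda)\operatorname{cost}\Pi.$$
Adding three times (4) proves (9) for $n+1$.

Step 2. There is $c_1>0$, independent of $n$, such that
$$\Delta_hG_n(y)\ge c_1\Big(\frac{\|h\|}{n+2}\Big)^s\qquad(\|y\|,\|h\|\le1/4).\tag{14}$$

Fix $\tau>0$, and put $u_{n+1}=y$, $h_{n+1}=h$. We define random vectors $u_i,h_i$ for $i=n,n-1,\dots,0$. Given $u_{i+1}$, choose a chain $\Pi$ which is admissible for $(i,u_{i+1})$ and attains $G_i(u_{i+1})$ to within $\tau$. Run it with fresh signs. Let $u_i=\Pi u_{i+1}$, and let $h_i$ be the image of $h_{i+1}$ under the linear part of $\Pi$.

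Using the same chain at the points $u_{i+1}\pm h_{i+1}$, we get, conditionally on the earlier outcomes,
$$\Delta_{h_{i+1}}G_i(u_{i+1})\ge\mathbb E\big[\Delta_{h_i}F_i(u_i)+\Delta_{h_{i+1}-h_i}\phi(u_{i+1}-u_i)\big]-\tau.$$
Since $V$ is convex, $\Delta F_i\ge\Delta G_{i-1}$ for $i\ge1$, and $\Delta F_0\ge\eta_0\Delta\phi$. With $u_{-1}=h_{-1}=0$, it follows that
$$\Delta_hG_n(y)\ge\eta_0\,\mathbb E\sum_{i=-1}^n\Delta_{h_{i+1}-h_i}\phi(u_{i+1}-u_i)-(n+1)\tau.\tag{15}$$
Every term of the sum is nonnegative.

Let $\Omega$ be the event that $\|u_{i+1}-u_i\|\le b_i$ for all $0\le i\le n$. If these inequalities hold for the indices greater than $i$, then $\|u_{i+1}\|\le1/2$, and so $D(u_{i+1})=0$. By (11) and Markov's inequality, the inequality with index $i$ then fails with conditional probability at most $s\eta_ib_i^{-s}$. Thus $\mathbb P(\Omega)\ge1/2$ by (8).

On $\Omega$, all the base points $u_{i+1}-u_i$ in (15), including $u_0$, have norm at most $1/2$. The $n+2$ directions $h_{i+1}-h_i$ add up to $h$, so one of them has norm at least $\|h\|/(n+2)$. Shortening a direction does not increase the second difference of a convex function. Shorten this one to norm exactly $\|h\|/(n+2)$. The three points involved then lie in the unit ball, where $\phi=\|\cdot\|^s/s$. By Lemma 1(a), the corresponding term is at least $(\kappa/s)(\|h\|/(n+2))^s$. Letting $\tau\to0$ proves (14).

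Step 3. The function $H=\sum_{n\ge0}(n+1)^{-3}H_n$ has the required properties.

By (10), $H_n=O(n+1)$ uniformly on each bounded set. Hence $H$ is convex and bounded on bounded sets, and (13) gives (6). For $\|y\|,\|h\|\le1/4$, (12) and (14) yield
$$\Delta_hH_n(y)\ge c_1\big(\|h\|/(n+2)\big)^s-2^{-n-1}.$$
If $h\ne0$, there is $n\le C\ell(\|h\|)$ for which the first term on the right is at least $2^{-n}$. Keeping only this summand of $\Delta_hH(y)$ gives (7). □

**Lemma 6** *Let $H$ be convex and bounded on bounded sets. Suppose that $H$ satisfies (7) and that $H\circ T\le H$ for all $T\in\mathcal S$. Then $Z$ has an equivalent norm $N$ for which every $T\in\mathcal S$ has norm at most one and $\delta_N\ge c\,\omega_s$. If also $\Delta_dH(y)\le C\psi_q(\|d\|)$ for all $y,d$, then the same norm satisfies $\rho_N\le C\psi_q$.*

*Proof* Replacing $H(y)$ by $H(y)+H(-y)-2H(0)$, we may assume that $H$ is even and $H(0)=0$. Let $L$ be a Lipschitz constant of $H$ on the unit ball. Since $H(y)=\Delta_yH(0)$, (7) shows that for small $\gamma>0$ the set $B=\{H\le\gamma\}$ lies in the ball of radius $1/4$. This set is a closed, symmetric, convex, $\mathcal S$-invariant neighbourhood of zero. Let $N$ be its Minkowski functional.

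If $x,y\in B$ and $m=(x+y)/2\ne0$, then
$$c\,\omega_s(\|x-y\|/2)\le\gamma-H(m)=H\big(m/N(m)\big)-H(m)\le L\big(1-N(m)\big).$$
This proves the estimate for $\delta_N$.

Now assume the upper bound on $\Delta_dH$. Let $N(x)=1$, and let $f$ be a subgradient of $H$ at $x$. Then $\|f\|\le L$ and $f(x)\ge\gamma$. Since $H(x-v)\ge\gamma-f(v)$, we have
$$H(x+v)\le\gamma+f(v)+C\psi_q(\|v\|)\qquad(v\in Z).$$
Given $M>0$ and $d\in Z$, put
$$t=\frac{f(d)}{f(x)}+M\psi_q(\|d\|),\qquad v=\frac{d-tx}{1+t}.$$
Take $d$ so small that $M\psi_q(\|d\|)\le\|d\|$ and $|t|\le1/2$. Then $\|v\|\le C\|d\|$ with $C$ independent of $M$, while $f(v)\le-\frac12M\gamma\psi_q(\|d\|)$. For a large fixed $M$ we get $H(x+v)\le\gamma$. As $x+v=(x+d)/(1+t)$, this says that $N(x+d)\le1+t$.

Averaging over $\pm d$ gives $\rho_N\le C\psi_q$ near zero. Away from zero, use $\rho_N(t)\le t$. □

For a finite sequence $w=(w_j)$ in $Z$, define the seminorm
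$$\operatorname{Var}w=\sup_{j_0<j_1<\dots<j_k}\Big(\sum_{i=1}^k\|w_{j_i}-w_{j_{i-1}}\|^p\Big)^{1/p}.$$
We write $\operatorname{Var}(\Pi,y)$ for its value on the path of $\Pi$ from $y$. The next lemma is an analogue of Lépingle's inequality. Its proof adapts the method of counting oscillations by stopping times; see Pisier and Xu [18].

**Lemma 7** *Let $q<p$, and let $\mathcal S$ have finite $p$-variation. Suppose that $\Phi:Z\to[0,\infty)$ satisfies $\Phi(0)=0$ and, for all $y,d\in Z$ and $T\in\mathcal S$,*
$$\Phi(Ty)\le\Phi(y),\qquad\Delta_d\Phi(y)\le C\psi_q(\|d\|),\qquad\Phi(y)\ge c\min(\|y\|^q,\|y\|).\tag{16}$$
*Then there is $C_0$ such that for every chain $\Pi$ and every $y$,*
$$\mathbb E\operatorname{Var}(\Pi,y)\le C_0\big(1+\|y\|+\operatorname{cost}\Pi\big).\tag{17}$$

*Proof* For each $l\ge0$, run the chain from zero and reset it whenever its norm reaches $2^{-l}$. That is, put $z_0^l=0$ and
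$$\tilde z_j^l=T_jz_{j-1}^l+\sigma_jd_j,\qquad z_j^l=\begin{cases}0,&\|\tilde z_j^l\|\ge2^{-l},\\ \tilde z_j^l,&\text{otherwise}.\end{cases}$$
Let $R_l$ be the set of reset times. By (16),
$$\mathbb E\Phi(\tilde z_j^l)\le\mathbb E\Phi(z_{j-1}^l)+C\,\mathbb E\psi_q(\|d_j\|).$$
Summing over $j$ gives $\mathbb E\sum_{j\in R_l}\Phi(\tilde z_j^l)\le C\operatorname{cost}\Pi$. Therefore
$$\mathbb E|R_l|\le C2^{lq}\operatorname{cost}\Pi,\qquad\mathbb E\sum_{j\in R_0}\|\tilde z_j^0\|\le C\operatorname{cost}\Pi.\tag{18}$$

Put $w_j^0=y_j-z_j^0$, and $w_j^l=z_j^{l-1}-z_j^l$ for $l\ge1$. Since $\|z_j^l\|<2^{-l}$, we have $y_j=\sum_{l\ge0}w_j^l$. By the hypothesis on $\mathcal S$, an orbit
$$z,\quad T_{a+1}z,\quad T_{a+2}T_{a+1}z,\quad\dots$$
has variation and supremum norm at most $C\|z\|$.

The sequence $w^0$ is the sum of the orbit of $y$ and the orbits of the vectors $\tilde z_j^0$, $j\in R_0$, each taken to be zero before its starting time $j$. Thus (18) gives
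$$\mathbb E\operatorname{Var}w^0\le C(\|y\|+\operatorname{cost}\Pi).$$

For $l\ge1$, we have $\|w_j^l\|\le3\cdot2^{-l}$, and $w_j^l=T_jw_{j-1}^l$ unless $j\in R_{l-1}\cup R_l$. So $w^l$ consists of at most $n_l=1+|R_{l-1}|+|R_l|$ consecutive orbits. In a sum defining $(\operatorname{Var}w^l)^p$, the increments inside any one orbit contribute at most $C2^{-lp}$, and there are fewer than $n_l$ other increments. Hence $\operatorname{Var}w^l\le C2^{-l}n_l^{1/p}$. By (18) and Jensen's inequality,
$$\mathbb E\operatorname{Var}w^l\le C2^{-l(1-q/p)}(1+\operatorname{cost}\Pi).$$
Since $q<p$, summing over $l$ proves (17). □

**Theorem 8** *Let $1<q\le2\le p<\infty$ with $q<p$. Suppose that $Z$ has an equivalent $p$-uniformly convex norm and an equivalent $q$-uniformly smooth norm. Suppose that $\mathcal S$ has finite $p$-variation and that $\mathcal S^*=\{T^*:T\in\mathcal S\}$ has finite $q'$-variation. Then $Z$ has an equivalent norm satisfying (2) for which every $T\in\mathcal S$ has norm at most one.*

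*Proof* We may assume that $\|\cdot\|$ is $p$-uniformly convex. We apply Lemma 5 first in $Z^*$ and then in $Z$.

Step 1. There is an equivalent norm $|\cdot|\le\|\cdot\|$ on $Z$ with $|Ty|\le|y|$ for $T\in\mathcal S$ and $\rho_{|\cdot|}\le C\psi_q$.

Give $Z^*$ an equivalent $q'$-uniformly convex norm. Let $V_*(f)$ be the supremum of $\sum_j\|f_j-f_{j-1}\|^{q'}$ over all finite sequences with $f_0=f$ and $f_j=T_j^*f_{j-1}$, $T_j\in\mathcal S$. This function is convex and bounded on bounded sets, and
$$V_*(T^*f)+\|f-T^*f\|^{q'}\le V_*(f)\qquad(T\in\mathcal S).$$
So Lemma 5 applies to the noiseless chains of $\mathcal S^*$, with $s=q'$ and $D=0$. Lemma 6 gives an equivalent norm on $Z^*$ with modulus of convexity at least $c\,\omega_{q'}$, for which all $T^*$ have norm at most one. Let $|\cdot|$ be a suitable multiple of the norm dual to it on the reflexive space $Z$.

Let $t\le1$ in the formula of Lemma 1(c). The terms with $\varepsilon\le t$ are at most $t^2\le\psi_q(t)$. A positive term with $\varepsilon>t$ must satisfy $\varepsilon^{q'-1}\le Ct\,\ell(t)^{q'+3}$. Since $(q'+3)(q-1)=4q-3$, this gives $t\varepsilon\le C\psi_q(t)$. For $t\ge1$, we have $\rho_{|\cdot|}(t)\le t\le\psi_q(t)$.

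Step 2. The function $\Phi(y)=g_q(|y|)$ satisfies (16).

Only the bound on $\Delta_d\Phi(y)$ needs proof, and it is clear if $y=0$ or $d=0$. Put $a=|y|$ and $t=|d|$. Since the derivative of $g_q$ is $(q-1)$-Hölder with constant one,
$$\Delta_d\Phi(y)\le\min(a^{q-1},1)\,a\,\rho_{|\cdot|}(t/a)+t^q\le C\min(1,a^{1-q})\,t^q\,\ell(t/a)^{4q-3}+t^q.$$
If $a\le1$, then $\ell(t/a)\le\ell(t)$. If $a\ge1$, use (3) and the boundedness of $a^{1-q}(1+\log a)^{4q-3}$. In both cases $\Delta_d\Phi(y)\le C\psi_q(t)$. In particular, (17) holds.

Step 3. Construction of $D$.

Put
$$D(y)=M\,g_q\big((|y|-1)^+\big)=M\min_{|z|\le1}\Phi(y-z).$$
Choose $M$ and $R$ so large that $D(y)\ge1+\|y\|$ whenever $\|y\|\ge R$. By the first formula, $D$ vanishes on the unit ball of $\|\cdot\|$, and $D\circ T\le D$ for $T\in\mathcal S$. By the second, $\Delta_dD(y)\le C\psi_q(\|d\|)$. Applying these two inequalities at each step of a chain gives (5).

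Step 4. Construction of $V$.

Define
$$U(y)=\sup_\Pi\big\{\mathbb E\operatorname{Var}(\Pi,y)-2C_0\operatorname{cost}\Pi\big\}.$$
This function is convex, and $0\le U(y)\le C_0(1+\|y\|)$ by (17). If a chain has nonnegative value in this supremum, then (17) also gives
$$\mathbb E\operatorname{Var}(\Pi,y)\le2C_0(1+\|y\|).\tag{19}$$

Fix $y$, $\Pi$ and $\tau>0$. For each outcome $z=\Pi y$, choose a continuation $\Pi_z$ whose value at $z$ is at least $\max(0,U(z)-\tau)$. Put $a=\|y-z\|$ and $u=\mathbb E\operatorname{Var}(\Pi_z,z)$. By (19), $u\le2C_0(1+\|y\|+a)$.

The concatenated path has variation at least $(a^p+\operatorname{Var}(\Pi_z,z)^p)^{1/p}$. By Jensen's inequality, its conditional expectation is at least
$$(a^p+u^p)^{1/p}\ge u+\frac{a^p}{p(a+u)^{p-1}}\ge u+c_0\frac{a^p}{(1+\|y\|+a)^{p-1}},$$
where $c_0>0$ depends only on $p$ and $C_0$, and the fractions are zero if $a=0$. Letting $\tau\to0$, we obtain
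$$\mathbb E\Big[U(\Pi y)+c_0\frac{a^p}{(1+\|y\|+a)^{p-1}}\Big]\le U(y)+2C_0\operatorname{cost}\Pi,\qquad a=\|y-\Pi y\|.\tag{20}$$

With $M_1=(2+R)^{p-1}$, we have for all $a\ge0$
$$g_p(a)\le\min(a^p,a)\le M_1\frac{a^p}{(1+\|y\|+a)^{p-1}}+D(y).$$
Indeed, the first term on the right suffices if $\|y\|\le R$ or $a\ge1+\|y\|$, and the second suffices otherwise. Hence (20) shows that $V=(M_1/c_0)U$ satisfies (4) with $s=p$, for a suitable $\lambda$.

Step 5. Conclusion.

Apply Lemma 5 to the class of all chains. For the one-step chains $(T,0)$ and $(\mathrm{Id},d)$, inequality (6) reads $H(Ty)\le H(y)$ and $\Delta_dH(y)\le C\psi_q(\|d\|)$. Lemma 6 now gives the required norm. □

To use Theorem 8 in a space without a basis, we pass to a superspace. The next lemma is in the spirit of Zippin's embedding theorem [19]. Its second step is a standard blocking argument; compare Prus [20].

**Lemma 9** *Let $E$ be separable and infinite-dimensional, with an equivalent $p$-uniformly convex norm and an equivalent $q$-uniformly smooth norm. Then $E$ embeds isomorphically in a space $Z$ with an FDD such that $Z$ has equivalent norms of these two kinds, the semigroup $\mathcal S=\{P_I\}$ has finite $p$-variation, and $\mathcal S^*$ has finite $q'$-variation.*

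*Proof* Step 1. The embedding.

Put $s=q'$, and let $X$ be $E^*$ with an equivalent $s$-uniformly convex norm. Both $X$ and $X^*$ are separable. We choose increasing finite-dimensional subspaces $X_k\subset X$ and $W_k\subset X^*$, with $X_0=W_0=\{0\}$ and $\bigcup W_k$ dense. Writing $a_k(x)=\operatorname{dist}(x,W_k^\perp)$, we require that

- (α) for each $x\in X$ there is $u\in X_k$ with $x-u\in W_k^\perp$ and $\|u\|^s\le(1+2^{-k})a_k(x)^s$;
- (β) $\|u\|\le2a_{k+1}(u)$ for all $u\in X_k$.

The choices are made alternately. For (α), lift a fine finite net of the unit sphere of the finite-dimensional space $X/W_k^\perp$. For (β), include in $W_{k+1}$ a finite $2$-norming set for $X_k$.

Let $Y$ be the completion of the space of finitely supported sequences $x_k\in X_k\cap W_{k-1}^\perp$, $k\ge1$, under the norm
$$\|(x_k)\|=\Big(\Big\|\sum_kx_k\Big\|^s+\sum_k\|x_k\|^s\Big)^{1/s}.$$
It is isometric to a subspace of $\ell_s(X)$. By Lemma 1, it is $q'$-uniformly convex and has an equivalent $p'$-uniformly smooth norm.

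Since $\sum_{k<m}x_k\in X_{m-1}$ and $\sum_{k>m}x_k\in W_m^\perp$, condition (β) gives
$$\Big\|\sum_{k<m}x_k\Big\|\le2\Big\|\sum_{k\ne m}x_k\Big\|\le4\|(x_k)\|.$$
Thus the nonzero coordinate spaces form an FDD of $Y$.

We claim that the bounded map $(x_k)\mapsto\sum x_k$ sends $Y$ onto $X$. Given $x$, take $u_k$ as in (α), with $u_0=0$. Then $x_k=u_k-u_{k-1}$ lies in $X_k\cap W_{k-1}^\perp$. The midpoint of $u_k$ and $u_{k-1}$ lies in $x+W_{k-1}^\perp$, so its norm is at least $a_{k-1}(x)$. By Lemma 1(a),
$$\kappa\|x_k/2\|^s\le a_k(x)^s-a_{k-1}(x)^s+2^{1-k}\|x\|^s.$$
The vectors $(x_1,\dots,x_m,0,\dots)$ are therefore bounded in the reflexive space $Y$. Their images $u_m$ converge weakly to $x$, so any weak cluster point is mapped to $x$.

By duality, $E$ embeds in $Z=Y^*$. This space has the dual FDD and equivalent norms of the two required kinds.

Step 2. After blocking, the FDD of $Z$ has an upper $q$-estimate and that of $Z^*$ has an upper $p'$-estimate.

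Use a $q$-uniformly smooth norm on $Z$. The image under $J_q$ of the unit sphere of a finite-dimensional subspace is compact, and $P_{(m,\infty)}^*\to0$ strongly. Hence we can choose $0=m_0<m_1<m_2<\cdots$ such that
$$|\langle y,J_qx\rangle|\le2^{-k}\|x\|^{q-1}\|y\|\qquad\big(x\in P_{[1,m_k]}Z,\ y\in P_{(m_{k+1},\infty)}Z\big).$$
We arrange the analogous condition in $Z^*$, with exponent $p'$, at the same time.

Group the FDD into the blocks $(m_{k-1},m_k]$. If $x$ is supported in the blocks up to $k$, and $y$ in those from $k+2$ on, then Lemma 1(b) gives
$$\|x+y\|^q\le(1+q2^{-k})\|x\|^q+(K+q)\|y\|^q.$$
Given vectors supported on successive nonempty intervals of blocks, iterate this inequality separately for the odd-numbered and the even-numbered vectors. Since $\prod_k(1+q2^{-k})<\infty$, the upper $q$-estimate follows. The argument in $Z^*$ is the same.

Step 3. The variation bounds.

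Let $f\in Z^*$, and let $I_j$ be disjoint intervals. Choose $z_j$ with $\|z_j\|=\|P_{I_j}^*f\|^{q'-1}$ and $\langle z_j,P_{I_j}^*f\rangle=\|P_{I_j}^*f\|^{q'}$. Then
$$\sum_j\|P_{I_j}^*f\|^{q'}=\Big\langle\sum_jP_{I_j}z_j,f\Big\rangle\le C\|f\|\Big(\sum_j\|P_{I_j}^*f\|^{q'}\Big)^{1/q}.$$
So $Z^*$ has a lower $q'$-estimate. In the same way, $Z$ has a lower $p$-estimate.

An orbit of $\mathcal S$ has the form $y_j=P_{I_j}y_0$ with $\mathbb N=I_0\supset I_1\supset\cdots$. The sets $I_{j-1}\setminus I_j$ are disjoint, and each is a union of at most two intervals. The lower $p$-estimate therefore shows that $\mathcal S$ has finite $p$-variation. The same reasoning applies to $\mathcal S^*$. □

**Theorem 10** *Let $E$ be a separable Banach space with an equivalent $p$-uniformly convex norm and an equivalent $q$-uniformly smooth norm, where $1<q\le2\le p<\infty$. Then $E$ has an equivalent norm whose normalized duality mapping is weakly sequentially continuous at zero and whose moduli satisfy*
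$$\delta(\varepsilon)\ge\frac{c\,\varepsilon^p}{\log^{p+3}(e+1/\varepsilon)},\qquad\rho(t)\le C\,t^q\log^{4q-3}(e+1/t).$$

*Proof* If $E$ is finite-dimensional, or if $p=q=2$, then $E$ has an equivalent Hilbert norm; in the second case this is Kwapień's theorem [21]. Such a norm has the required properties.

Otherwise, take $Z$ from Lemma 9. By Theorem 8, it has an equivalent norm satisfying (2) for which its FDD is bimonotone. If $x_n\rightharpoonup0$ and $x\in Z$, then for every $k$,
$$\|x_n+x\|\ge\|P_{(k,\infty)}(x_n+x)\|\ge\|x_n\|-\|P_{[1,k]}x_n\|-\|P_{(k,\infty)}x\|.$$
Letting $n\to\infty$ and then $k\to\infty$ proves (O). Both (O) and (2) pass to the subspace $E$, and Lemma 2 applies. □

We now show that separability cannot be replaced by any larger bound on the density. Todorcevic's colourings were used to construct Banach spaces by Shelah and Steprāns [22], and in the uniformly convex setting by Wark [23]. Producing conditionality by coding goes back to Maurey and Rosenthal [24].

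**Theorem 11** *For every $p\in(2,\infty)$ there is a $p$-uniformly convex and $p'$-uniformly smooth Banach space $E$ of density $\aleph_1$ on which no equivalent norm satisfies (O). In particular, no equivalent smooth norm on $E$ has a duality mapping that is weakly sequentially continuous at zero.*

*Proof* Step 1. A family of finite sets with controlled intersections.

Let $\Gamma=\{(\alpha,n,i):\alpha<\omega_1,\ 1\le i\le n<\infty\}$. For each $\beta<\omega_1$, fix an injection $\iota_\beta:\beta\to\mathbb N$. Number the finite sequences of positive integers injectively. The *code* of an $n$-element set $a\subset\omega_1$ is the number of the sequence
$$\big(\iota_{a(i+1)}(a(i))\big)_{1\le i<n}.$$
If two $n$-element sets $a,b$ have the same code and $a(i)=b(i)$, then $a(j)=b(j)$ for all $j\le i$.

Take $\chi$ from Lemma 3. An *array of order $n$ and code $k$* is a set
$$F=\{(a_u(i),n,i):1\le u,i\le n\}\subset\Gamma,$$
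where $a_1,\dots,a_n$ are pairwise disjoint $n$-element sets of code $k$, and $\chi\{a_u(i),a_v(i)\}=k$ for all $i$ and all $u\ne v$. Its rows are indexed by $u$ and its columns by $i$. Let $x_F$ be the function equal to $(-1)^i$ on the $i$th column of $F$ and zero off $F$. We claim that for every array $F'$,
$$\Big|\sum_{\gamma\in F'}x_F(\gamma)\Big|\le n.\tag{21}$$

Arrays of different orders are disjoint. If the orders agree and the codes differ, then $F'$ contains at most one point of each column of $F$, because two points of a column determine the code through $\chi$. If both order and code agree, then $F'$ meets each row of $F$ in an initial segment, on which the alternating sum has modulus at most one. This proves (21).

Step 2. The space.

Let $X_0$ be the Banach space of complex functions on $\Gamma$ for which
$$\|x\|_0=\max\Big\{\|x\|_\infty,\ \sup_{F\text{ an array}}\Big|\sum_{\gamma\in F}x(\gamma)\Big|\Big\}<\infty.$$
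Put $\theta=2/p$, and form the complex interpolation space $[X_0,\ell_2(\Gamma)]_\theta$; see [25]. Let $E$ be the closed real span of the unit vectors $e_\gamma$ in this space. Its norm dominates $\|\cdot\|_\infty$, and $\|e_\gamma\|=1$. Hence $E$ has density $\aleph_1$.

The map $(x,y)\mapsto(x+y,x-y)$ has norm at most $2$ on $\ell_\infty^2(X_0)$ and on $\ell_1^2(X_0)$, and norm $\sqrt2$ on $\ell_2^2(\ell_2(\Gamma))$. Interpolation gives
$$\|x+y\|^p+\|x-y\|^p\le2^{p-1}\big(\|x\|^p+\|y\|^p\big),$$
$$\|x+y\|^{p'}+\|x-y\|^{p'}\le2\big(\|x\|^{p'}+\|y\|^{p'}\big).$$
So $E$ is $p$-uniformly convex and $p'$-uniformly smooth. As $E$ is reflexive and the coordinates separate its points, bounded disjointly supported sequences are weakly null.

Let $F$ be an array of order $n$. We have $\|x_F\|_0\le n$ by (21), and $\|x_F\|_2=n$. Summation over $F$ has norm at most $1$ on $X_0$ and norm $n$ on $\ell_2(\Gamma)$, hence at most $n^\theta$ on $E$. Therefore
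$$\|x_F\|\le n,\qquad\|\mathbf 1_F\|\ge n^{2-\theta}.\tag{22}$$

Step 3. If an equivalent norm $N$ satisfies (O), then for each $n$ there is an array $F$ of order $n$ with
$$N(\mathbf 1_F)\le2N(x_F)+2.\tag{23}$$

Fix $n$. For each $\gamma\in\Gamma$ there is a finite set $B_\gamma\subset\Gamma$ such that
$$N(y\pm e_\gamma)\ge N(y)-n^{-2}\tag{24}$$
for every $\{0,\pm1\}$-valued $y$ whose support has at most $n^2$ points and misses $B_\gamma$. Otherwise we could choose a disjointly supported sequence of vectors violating (24) with a fixed sign. This sequence would be weakly null, contrary to (O).

Let $S_\alpha$ consist of $\alpha$ and the first coordinates of all points of $\bigcup_{i\le n}B_{(\alpha,n,i)}$. Take $A$ and $R$ from Lemma 4(a), and remove the points of $R$ from $A$. Then $\beta\notin S_\alpha$ for distinct $\alpha,\beta\in A$.

Choose uncountably many pairwise disjoint $n$-element subsets of $A$ having one code $k$. Join two of them, $a$ and $b$, if $\chi\{a(i),b(i)\}=k$ for all $i$. By Lemma 3, this graph has no uncountable independent set. By Lemma 4(b), it has $n$ pairwise joined vertices. They define an array $F$.

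The first coordinates of the points of $F$ are distinct elements of $A$. Thus $F\setminus\{\gamma\}$ misses $B_\gamma$ for every $\gamma\in F$. By (24), we may delete coordinates of $x_F$ one at a time, increasing $N$ by at most $n^{-2}$ at each deletion. The positive and negative parts of $x_F$ therefore have $N$-norm at most $N(x_F)+1$. Their sum is $\mathbf 1_F$, which proves (23).

Since $\theta<1$, (22) and (23) are incompatible for large $n$. The last assertion of the theorem follows from Lemma 2. □

## 3 Applications

We apply the results of Section 2 to the hypothesis of [3], to Opial's condition, and to Schauder bases.

**Example 1** We first compare the two continuity assumptions on $J$. If $J$ is weakly sequentially continuous everywhere and $x_n\rightharpoonup0$, one has the well-known identity
$$\|x_n+x\|^2-\|x_n\|^2=2\int_0^1\langle x,J(x_n+tx)\rangle\,dt\longrightarrow\|x\|^2.$$
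It follows that every seminormalized weakly null sequence has a subsequence whose $m$th partial sum has norm of order $\sqrt m$. So a space containing $\ell_s$, with $1<s<\infty$ and $s\ne2$, has no equivalent smooth norm of this kind. Continuity at zero, by contrast, places no isomorphic restriction on a separable superreflexive space.

**Theorem 12** *A separable Banach space $E$ has an equivalent norm satisfying $(\mathrm W_r)$ for some $r>1$ if and only if it is superreflexive. If such an $E$ has an equivalent $q$-uniformly smooth norm, $1<q\le2$, then one equivalent norm satisfies $(\mathrm W_r)$ for all $r\in(1,q)$.*

*Proof* Uniformly convex spaces and uniformly smooth spaces are superreflexive. Conversely, a superreflexive space has equivalent norms with power type moduli by [2], so Theorem 10 applies. For $r<q$ we have $\psi_q(t)\le C_rt^r$ on $(0,1]$, and $\rho(t)\le t\le t^r$ for $t\ge1$. □

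Accretivity and nonexpansiveness depend on the norm. Theorem 12 describes the spaces admitted in [3]; it does not transfer convergence statements to operators that are accretive only for the original norm.

The norms we have constructed also satisfy the uniform Opial condition of [8], in the following quantitative form.

**Theorem 13** *Let $E$ be as in Theorem 10, with the norm constructed there. There is $c>0$ such that*
$$\liminf_{n\to\infty}\|x_n+x\|\ge1+c\,\omega_p(t)$$
*whenever $0<t\le1$, $\|x\|\ge t$, $x_n\rightharpoonup0$ and $\liminf\|x_n\|\ge1$.*

*Proof* Pass to a subsequence along which $\|x_n+x\|$ tends to its lower limit $b$. We may assume that $b<2$. By (O), $1\le\limsup\|x_n\|\le b$. Let $b<b_1<3$. For large $n$, both $x_n$ and $x_n+x$ have norm at most $b_1$, and so
$$\|x_n+x/2\|\le b_1\big(1-\delta(t/3)\big)\le b_1-\delta(t/3).$$
By (O) again, the lower limit of the left side is at least one. Hence $b\ge1+\delta(t/3)$, and (2) gives the result. □

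By [9, Theorem 3.19], weak convergence and Lim's $\Delta$-convergence coincide in uniformly convex, uniformly smooth spaces satisfying Opial's condition. Thus every separable superreflexive space has an equivalent uniformly convex and uniformly smooth norm for which these two kinds of convergence agree.

**Example 2** Let $Z$ be a superreflexive space with a given Schauder basis or FDD. Define

- $p_0$ as the infimum of those $p\ge2$ for which $Z$ has an equivalent $p$-uniformly convex norm and the decomposition has a lower $p$-estimate;
- $q_0$ as the supremum of those $q\in(1,2]$ for which $Z$ has an equivalent $q$-uniformly smooth norm and the decomposition has an upper $q$-estimate.

By [2] and James's theorem on basic sequences in superreflexive spaces [26], $1<q_0\le2\le p_0<\infty$. These two numbers govern the quantitative form of the theorem of Guirao and Hájek [10].

**Theorem 14** *For all $s>p_0$ and $r\in(1,q_0)$, the space $Z$ has an equivalent norm which is both $s$-uniformly convex and $r$-uniformly smooth and for which the given decomposition is bimonotone.*

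*Conversely, suppose that the decomposition is monotone for an equivalent norm. If this norm is $s$-uniformly convex, then $s\ge p_0$. If it is $r$-uniformly smooth, then $r\le q_0$.*

*Proof* Choose $p\in(p_0,s)$ and $q\in(r,q_0)$. The decomposition has a lower $p$-estimate and an upper $q$-estimate. As in Step 3 of Lemma 9, the semigroup $\{P_I\}$ has finite $p$-variation and its adjoint has finite $q'$-variation. Theorem 8 gives the first assertion.

For the converse, let the support of $x$ precede that of $y$. Monotonicity gives $\|x+ty\|\ge\|x\|$ for all real $t$. If the norm is $s$-uniformly convex, then Lemma 1(a) at the point $x+y/2$ yields
$$\|x+y\|^s\ge\|x\|^s+c\|y\|^s.$$
If it is $r$-uniformly smooth, then Lemma 1(b) at the point $x$ yields
$$\|x+y\|^r\le\|x\|^r+C\|y\|^r.$$
Iterating these inequalities gives a lower $s$-estimate and an upper $r$-estimate, respectively. □
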